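\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\bZ}{\mathbf Z}

\begin{document}

\title{A Linear Threshold on the Number of Receivers for Identification with Feedback over Additive Noise Channels of Finite Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noiseless feedback can make the identification capacity of an additive noise channel infinite on every scale. We determine how many receivers can profit from this effect at once. A sender broadcasts one identity to $K$ receivers with independent, identically distributed noises and causally observes all their outputs. Fix any noise law of finite Shannon capacity $C$, an average or peak power constraint, and positive error bounds with $\lambda_1+\lambda_2<1$. We prove that the largest $K$ for which arbitrarily large identification codes of blocklength $n$ exist is of order $n$. As the power tends to infinity, the slope is asymptotic to $C/d$, where $d$ is the binary divergence between $1-\lambda_1$ and $\lambda_2$. If the noise density is in addition bounded away from zero on bounded intervals, then the capacity with $K_n$ receivers is infinite on every scale if and only if $K_n=o(n)$. If the density is also H\"older continuous in $L^1$, as it is for Gaussian noise, then for every other sequence $K_n$ the doubly exponential capacity is exactly $C$. The converses rest on an inequality which bounds, uniformly in $K$, the total advantage that feedback gives the receivers over a receiver without feedback.
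\end{abstract}

\begin{IEEEkeywords}
Identification theory, feedback, common randomness, broadcast channels, additive noise channels
\end{IEEEkeywords}

\section{Introduction}

Alarm systems, wake-up signals and the control of large populations of devices have a common structure. One sender addresses a crowd, and each member of the crowd only wants to know whether a particular event has occurred. Identification, introduced by Ahlswede and Dueck \cite{AD1}, is the information-theoretic model of this task; see \cite{survey} for a recent account of its applications. The sender holds an identity $i$, and a receiver tests whether $i$ equals an identity $j$ of its own choice. With randomized encoding, $n$ uses of a discrete memoryless channel of Shannon capacity $C$ support about $\exp(e^{nC})$ identities \cite{AD1,HV}, and the same is true for the Gaussian channel \cite{Bur}. Such a code works no matter how many receivers are listening.

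Feedback allows far larger codes, because the sender and the receiver can use the channel noise as common randomness \cite{AD2}. Wiese, Labidi, Deppe and Boche \cite{WLDB} found the extreme form of this effect. If the additive noise is non-discrete and the channel has positive capacity, then one fixed blocklength supports arbitrarily many identities. The identification capacity is therefore infinite on every scale.

The code of \cite{WLDB} hashes the identity with the noise of one particular receiver, and the hash is useless to everybody else. This raises the question whether infinite capacity is available to a crowd. The sender can transmit a separate hash for every receiver, but this looks wasteful. All receivers are concerned with the same identity, the sender knows all their observations exactly, and every input symbol is a real number which may depend on all of them.

Previous work on identification with feedback keeps the number of terminals fixed. This includes multiway and broadcast channels with finite alphabets \cite{AV,BL}, the Gaussian multiple-access channel \cite{Zhao}, and the second-order analysis of the single-receiver problem \cite{Mross}. With non-discrete noise and a fixed number of receivers, the construction of \cite{WLDB} can simply be repeated, so no limit is visible. We are not aware of any converse for a growing number of receivers.

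We prove such a converse for every noise law of finite capacity, assuming that the noises of different receivers are independent and identically distributed. At fixed error bounds, arbitrarily large codes exist for a number of receivers proportional to $n$, and for no more. We find the constant of proportionality asymptotically at high power. For noise densities that are locally bounded away from zero, we show that the capacity is infinite on every scale exactly when the number of receivers is $o(n)$. Under a mild continuity assumption on the density, we also determine what remains beyond the threshold. The doubly exponential rate falls all the way back to $C$, so perfect feedback from all receivers is then worth no more than a private coin of the sender.

Section~\ref{sec:model} describes the model, states the results and relates them to earlier work. Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:concl} lists the questions that remain open.

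\section{System Model and Main Results}\label{sec:model}

\subsection{Notation}

Entropy $H$, mutual information $I$ and divergence $D$ are measured in nats. We write $x^n=(x_1,\ldots,x_n)$, $a^+=\max\{a,0\}$ and $\ln^+a=(\ln a)^+$. The total variation distance of two probability measures is $\|Q-Q'\|=\sup_{\mc A}|Q(\mc A)-Q'(\mc A)|$. The binary divergence is
\[
 d(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}.
\]
All spaces are standard Borel, and all sets and functions are measurable.

\subsection{System Model}

\subsubsection{The channel}
Let $P$ be a probability distribution on $\R$, let $Z\sim P$, and let $W(\cdot|x)$ be the law of $x+Z$. If the sender transmits $X_t$ at time $t$, then receiver $k\in\{1,\ldots,K\}$ observes
\[
 Y_{k,t}=X_t+Z_{k,t},
\]
where all $Z_{k,t}$ are independent with law $P$.

Fix $\Gamma>0$ and one of two constraints. Under the \emph{average power constraint}, a word $x^n$ is \emph{admissible} if $\sum_tx_t^2\le n\Gamma$, and a random variable $X$ is admissible if $\E X^2\le\Gamma$. Under the \emph{peak power constraint}, the conditions are $\max_t|x_t|\le\Gamma$ and $|X|\le\Gamma$. Everything below applies to both constraints.

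For any channel $V$ with real input, $C(V)$ is the supremum of the mutual information between an admissible input and the output. The Shannon capacity of a single link is $C=C(W)$, and it is positive. We will see in Lemma~\ref{lem:noise} that $C<\infty$ forces $P$ to have a density $w$. Some of our results use the following further conditions.
\begin{itemize}
\item \emph{Positivity:} $w$ is bounded away from zero on every bounded interval.
\item \emph{H\"older condition:} $\int|w(z)-w(z-t)|\,dz=O(|t|^\alpha)$ as $t\to0$, for some $\alpha>0$.
\end{itemize}
Gaussian, Laplace and Cauchy noise have finite capacity and satisfy both conditions. Uniform and exponential noise have finite capacity and satisfy the second one.

\subsubsection{Identification feedback codes}
A \emph{feedback encoding function} $f$ of length $n$ specifies each $X_t$ as a function of $(Y_1^{t-1},\ldots,Y_K^{t-1})$ in such a way that $X^n$ is always admissible.

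\begin{definition}
An $(n,K,N,\lambda_1,\lambda_2)$ \emph{code} consists of feedback encoding functions $f_1,\ldots,f_N$ of length $n$ and sets $\mc D_{k,i}\subset\R^n$ such that, for all receivers $k$ and all identities $i\ne j$,
\[
 \Pr[Y_k^n\notin\mc D_{k,i}\mid f_i]\le\lambda_1,\qquad
 \Pr[Y_k^n\in\mc D_{k,j}\mid f_i]\le\lambda_2.
\]
The supremum of the possible $N$ is $N^*(n,K,\lambda_1,\lambda_2)$. We say that $K$ receivers \emph{can be served} if $N^*(n,K,\lambda_1,\lambda_2)=\infty$. The supremum of such $K$ is $K^*(n,\lambda_1,\lambda_2)$, with the value $0$ if there is none.
\end{definition}

The error bounds are imposed on each receiver separately. We do not ask that all receivers be right simultaneously. Throughout, $\lambda_1,\lambda_2>0$, $\lambda_1+\lambda_2<1$, and
\begin{equation}\label{eq:drho}
 d=d(1-\lambda_1\|\lambda_2)>0,\qquad
 \rho=\frac{(1-\lambda_1)(1-\lambda_2)}{\lambda_1\lambda_2}>1.
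\end{equation}

As in \cite{WLDB}, a \emph{rate function} is a continuous, strictly increasing and unbounded function $\varphi:\R^+\to\R^+$.

\begin{definition}
Let $(K_n)$ be a sequence of positive integers. A rate $R$ is \emph{achievable with respect to $\varphi$} if, for every $\lambda\in(0,\frac12)$, we have $N^*(n,K_n,\lambda,\lambda)\ge\varphi(nR)$ for all sufficiently large $n$. The supremum of these rates is the \emph{capacity with respect to $\varphi$}. The capacity is \emph{infinite on every scale} if it is infinite with respect to every rate function.
\end{definition}

\subsection{Main Results}

The first theorem needs no assumption on the noise except finite capacity.

\begin{theorem}\label{thm:linear}
Assume $C<\infty$, and let $d$ and $\rho$ be as in \eqref{eq:drho}.
\begin{enumerate}
\item If $\kappa<C/d$, then for all sufficiently large $n$ every number $K\le\kappa n$ of receivers can be served.
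\item For every $n$,
\begin{equation}\label{eq:ub1}
 K^*(n,\lambda_1,\lambda_2)\le2\lceil2\rho^4\rceil\,\frac Cd\,n.
\end{equation}
In particular, $K^*(n,\lambda_1,\lambda_2)\le1000\,Cn$ whenever $\lambda_1,\lambda_2\le0.45$.
\item For every $\delta>0$ there is a $\Gamma_0=\Gamma_0(P,\lambda_1,\lambda_2,\delta)$ such that, for all $\Gamma\ge\Gamma_0$ and all $n$,
\begin{equation}\label{eq:ub2}
 K^*(n,\lambda_1,\lambda_2)\le(1+\delta)\,\frac Cd\,n.
\end{equation}
\end{enumerate}
\end{theorem}

By parts 1 and 3, at high power each receiver uses up $d$ of the $nC$ nats which the channel can carry, although all receivers are being told the same identity.

The definition of capacity requires arbitrarily small errors. The second theorem shows that the slope then tends to zero, at every fixed power.

\begin{theorem}\label{thm:dichotomy}
Assume $C<\infty$ and positivity. For every $\kappa>0$ there is a $\lambda\in(0,\frac12)$ such that
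\begin{equation}\label{eq:ub3}
 K^*(n,\lambda,\lambda)\le\kappa n\qquad\text{for all }n.
\end{equation}
The capacity with $K_n$ receivers is infinite on every scale if and only if $K_n/n\to0$.
\end{theorem}

The third theorem gives the size of the best codes beyond these bounds.

\begin{theorem}\label{thm:collapse}
Assume $C<\infty$ and the H\"older condition. Take any one of the bounds \eqref{eq:ub1}, \eqref{eq:ub2}, \eqref{eq:ub3}, together with its hypotheses and its error bounds, where $\Gamma_0$ in \eqref{eq:ub2} is taken sufficiently large and $\lambda$ in \eqref{eq:ub3} sufficiently small. Write its right-hand side as $\kappa_0n$. Then for every $\kappa_1>\kappa_0$,
\[
 \frac1n\ln\ln N^*(n,K,\lambda_1,\lambda_2)\longrightarrow C
\]
as $n\to\infty$, uniformly in $K\ge\kappa_1n$.
\end{theorem}

\begin{corollary}\label{cor}
Assume $C<\infty$, positivity and the H\"older condition, and let $(K_n)$ be any sequence of positive integers. If $K_n/n\to0$, the capacity is infinite on every scale. Otherwise, the capacity with respect to $\varphi(x)=\exp(e^x)$ equals $C$. For Gaussian noise of variance $\sigma^2$ under the average power constraint, this value is $\frac12\ln(1+\Gamma/\sigma^2)$.
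\end{corollary}

\subsection{Comparison and Discussion}

\subsubsection{One receiver and many}
For noise of finite capacity, the theorem of \cite{WLDB} is the case $K=1$ of Theorem~\ref{thm:linear}, part 1. Corollary~\ref{cor} connects it with the classical theory without feedback \cite{AD1,Bur}. For the noises it covers, no growth law of $K_n$ produces a capacity between the two extremes. Finite capacity cannot be dropped from Theorem~\ref{thm:linear}: if $P$ has no atoms and $C=\infty$, the proof of part 1 shows that $K^*/n\to\infty$.

\subsubsection{Message transmission}
A common message can be sent at any rate below $C$ to any number of receivers under our error criterion. So the converse must use the fact that there are too many identities to be told apart without feedback. It also has to allow for feedback doing more than generating common randomness. On the Gaussian broadcast channel, feedback raises the sum rate of independent messages above $C$ \cite{OL}, and at high power it achieves the same power gain $K$ as full cooperation of the receivers \cite{AMF}. But a bound based on cooperation involves $\frac12\ln(1+K\Gamma/\sigma^2)$ in place of $C$, which loses a factor of order $\ln n$ in our regime. A deterioration of feedback schemes as the number of receivers grows was shown in \cite{WMW} for a class of linear common-message codes. Our converses cover all codes.

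\subsubsection{Methods}
The central step is Lemma~\ref{lem:silent}, which combines several known ideas. Its telescoping sum over past outputs of one channel and future outputs of another goes back to Csisz\'ar and K\"orner \cite{CK}. Auxiliary receivers as a tool for converses were developed by Gohari and Nair \cite{GN}. Bounding the effect of adaptive choices by a mutual information is the idea of \cite{RZ,XR}. Condition \eqref{eq:proxy} below is a reverse hypercontractive inequality in the sense of \cite{Borell,MOS}, and such inequalities were used for converses in \cite{LHV}. We require it only for functions of bounded dynamic range, and this restriction is what makes it available for arbitrary noise.

\section{Proof of the Main Results}\label{sec:proofs}

We first outline the argument. For achievability, each receiver derives from its noise a random acceptance rule for each identity, and the sender looks for one message which most receivers accept.

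For the converse, imagine an additional \emph{silent receiver} whose output is not fed back. Its possible output laws form a totally bounded set. Hence a very large code contains many identities which look almost the same to it. Each real receiver can tell these identities apart, and this amounts to an advantage of $d$ nats over the silent receiver. We show that the advantages of all receivers add up to $O(n)$. To do so, we replace their outputs, backwards in time, by samples produced from a single auxiliary channel. The total cost of the replacements is at most proportional to the information carried by this one channel.

\subsection{Properties of the Noise}

Let $\bar H(\Gamma)$ be the supremum of $H(\lfloor X\rfloor)$ over admissible $X$. It is finite, and it tends to infinity with $\Gamma$. Let $W_m$ be the channel which returns $m$ independent outputs of $W$ for the same input. If $P$ has a density $w$, put
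\[
 \bar w(z)=\frac13\int_{-1}^1w(z-v)\,dv,\qquad
 q(y)=\frac13\int_{-1}^2w(y-v)\,dv,\qquad
 g(z)=\ln^+\frac{w(z)}{\bar w(z)}.
\]
Then $q$ is a probability density, and $q(x+z)\ge\bar w(z)$ for $x\in[0,1]$. Hence
\begin{equation}\label{eq:g}
 \ln\frac{w(z)}{q(x+z)}\le g(z)\qquad(x\in[0,1]).
\end{equation}

\begin{lemma}\label{lem:noise}
Suppose that $C<\infty$ for some $\Gamma>0$. Then $P$ has a density, $G:=\E g(Z)<\infty$, and $C<\infty$ for all $\Gamma$. Moreover $C(W_m)\le mC$, and for fixed $m$ we have $C(W_m)/C\to1$ as $\Gamma\to\infty$.
\end{lemma}

\begin{proof}
Let $X$ be uniform on $[0,a]$ with $a=\min\{1,\Gamma\}$. This input is admissible, and $Y=X+Z$ has a density $q_a$. Since $I(X;Y)<\infty$, almost every $W(\cdot|x)$ is absolutely continuous with respect to the law of $Y$. So $P$ has a density $w$. For $x\in[0,a]$ we have $q_a(x+z)\le3\bar w(z)/a$, and thus
\[
 g(Z)\le\ln^+\frac{w(Z)}{q_a(X+Z)}+\ln\frac3a.
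\]
The right-hand side is integrable because $I(X;Y)<\infty$.

The bound $C(W_m)\le mC$ follows from the conditional independence of the $m$ outputs. Next, condition on $\lfloor X\rfloor$ and compare each output with the density $q(\cdot-\lfloor X\rfloor)$. By \eqref{eq:g}, for all $\Gamma$,
\begin{equation}\label{eq:Cm}
 C\le C(W_m)\le\bar H(\Gamma)+mG.
\end{equation}
Finally, let $X$ be any admissible input and $r>0$. The event $\{|Z|\le r\}$ is independent of $X$, and on this event $Y$ leaves at most $2r+2$ possible values for $\lfloor X\rfloor$. Therefore
\[
 H(\lfloor X\rfloor\mid Y)\le\ln2+\ln(2r+2)+\Pr[|Z|>r]\,H(\lfloor X\rfloor).
\]
It follows that $\Pr[|Z|\le r]\,\bar H(\Gamma)\le C+\ln(4r+4)$. Letting first $\Gamma$ and then $r$ tend to infinity gives $\liminf C/\bar H(\Gamma)\ge1$. Together with \eqref{eq:Cm}, this proves the last claim.
\end{proof}

\subsection{Code Construction}

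We prove part 1 of Theorem~\ref{thm:linear}. Choose $R<C$ and $a\in(1-\lambda_1,1)$ with $\kappa\,d(a\|\lambda_2)<R$. By the channel coding theorem \cite[Ch.~7]{Gal}, there are transmission codes for $W$ of length $n-1$ with $M=\lceil e^{nR}\rceil$ admissible codewords and maximal error probability tending to zero.

The sender begins with $X_1=0$. If $F$ is the continuous distribution function of $P$, then the variables $U_k=F(Y_{k,1})$ are independent and uniform on $[0,1]$. The value $U_k$ is known to receiver $k$ and to the sender. By splitting the binary digits of $U_k$ into countably many infinite subsequences, both obtain independent Bernoulli$(\lambda_2)$ variables
\[
 B_{k,i,l},\qquad i=1,2,\ldots,\quad l=1,\ldots,M.
\]
Given identity $i$, the sender transmits the smallest $l^*$ which maximizes $\sum_kB_{k,i,l}$. Receiver $k$ decodes a message $\hat l_k$ and accepts identity $j$ if and only if $B_{k,j,\hat l_k}=1$.

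For $j\ne i$, the variables $(B_{k,j,l})_l$ are independent of $\hat l_k$. So the error of the second kind has probability exactly $\lambda_2$.

For the error of the first kind we use the covering argument of rate-distortion theory. The $M$ sums $\sum_kB_{k,i,l}$ are independent and binomial. Each is at least $aK$ with probability $e^{-Kd(a\|\lambda_2)-o(K)}$, which is at least $e^{-n\kappa d(a\|\lambda_2)-o(n)}$ uniformly in $K\le\kappa n$. By the choice of $R$, the largest sum is at least $aK$ with probability tending to one. By symmetry in $k$,
\[
 \Pr[B_{k,i,l^*}=1]=\frac1K\,\E\max_l\sum_{k'}B_{k',i,l}\ge a-o(1).
\]
Including the decoding error, the error of the first kind has probability at most $1-a+o(1)$. This is below $\lambda_1$ for large $n$. The code accommodates all identities $i=1,2,\ldots$, so part 1 is proved.

\subsection{Comparison with a Silent Receiver}

For a feedback encoding function $f$, let
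\[
 Q_f=\E\bigl[W^n(\cdot|X^n)\bigr]
\]
be the output law of the silent receiver. Here $W^n$ is the memoryless extension of $W$, and $X^n$ is the input produced by $f$ in interaction with the $K$ real receivers. The \emph{dynamic range} of a positive function $h$ is $\sup h/\inf h$.

\begin{definition}\label{def:proxy}
Let $0<p<1\le\Lambda<\infty$. A \emph{$(p,\Lambda)$-proxy} for $W$ consists of a channel $V$ from $\R$ to a space $\mc S$ and a channel $T$ from $\mc S$ to $\R$ with two properties. First, $V$ followed by $T$ is $W$. Second, writing $Th(s)=\int h(y)T(dy|s)$, we have
\begin{equation}\label{eq:proxy}
 \ln\int h(y)^p\,W(dy|x)\le p\int\ln Th(s)\,V(ds|x)
\end{equation}
for every $x\in\R$ and every positive $h$ of dynamic range at most $\Lambda$.
\end{definition}

\begin{lemma}\label{lem:silent}
Let $(V,T)$ be a $(p,\Lambda)$-proxy. For every $K$, every feedback encoding function $f$ and all positive functions $\psi_1,\ldots,\psi_K$ on $\R^n$ of dynamic range at most $\Lambda$,
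\[
 \sum_{k=1}^K\Bigl(\E\ln\psi_k(Y_k^n)-\ln\int\psi_k\,dQ_f\Bigr)\le\frac{nC(V)}p.
\]
\end{lemma}

\begin{proof}
Put $\bZ_t=(Z_{1,t},\ldots,Z_{K,t})$. The input $X_t$ and all outputs before time $t$ are functions of $\bZ^{t-1}$. Given $\bZ^n$, draw $S_1,\ldots,S_n$ independently with $S_t\sim V(\cdot|X_t)$. These variables are not fed back. For $0\le t\le n$ define
\[
 F_{k,t}=\int\psi_k(Y_k^t,y_{t+1},\ldots,y_n)\prod_{u>t}T(dy_u|S_u).
\]
Then $F_{k,n}=\psi_k(Y_k^n)$. Since $V$ followed by $T$ is $W$, we also have $\E F_{k,0}=\int\psi_k\,dQ_f$.

Fix $t\ge1$ and let $\mc G_t=(\bZ^{t-1},S_{t+1},\ldots,S_n)$. The function
\[
 h_k(y)=\int\psi_k(Y_k^{t-1},y,y_{t+1},\ldots,y_n)\prod_{u>t}T(dy_u|S_u)
\]
is determined by $\mc G_t$ and has dynamic range at most $\Lambda$. It satisfies
\[
 F_{k,t}=h_k(X_t+Z_{k,t}),\qquad F_{k,t-1}=Th_k(S_t).
\]

Recall the Donsker--Varadhan inequality $\int\phi\,d\mu\le\ln\int e^\phi d\mu'+D(\mu\|\mu')$ for bounded $\phi$. Apply it given $\mc G_t$, with $\mu$ the conditional law of $\bZ_t$, with $\mu'=P^{\otimes K}$, and with $\phi(z)=p\sum_k\ln h_k(X_t+z_k)$. As $\mu'$ is a product measure, taking expectations yields
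\[
 p\sum_k\E\ln F_{k,t}\le\sum_k\E\ln\int h_k(y)^p\,W(dy|X_t)+I(\bZ_t;\mc G_t).
\]
The conditional law of $S_t$ given $(\bZ^n,S_{t+1},\ldots,S_n)$ is $V(\cdot|X_t)$. It depends only on $\mc G_t$, so it is also the conditional law given $\mc G_t$. Thus \eqref{eq:proxy} bounds the sum on the right by $p\sum_k\E\ln F_{k,t-1}$. Since $\bZ_t$ is independent of $\bZ^{t-1}$, we also have $I(\bZ_t;\mc G_t)\le I(\bZ_t;S^n|\bZ^{t-1})$. Summing over $t$,
\[
 p\sum_k\bigl(\E\ln F_{k,n}-\E\ln F_{k,0}\bigr)\le I(\bZ^n;S^n)\le I(X^n;S^n)\le\sum_tI(X_t;S_t)\le nC(V).
\]
The second and third inequalities hold because $S^n$ is generated from $X^n$ by the memoryless channel $V$. The last one uses the concavity of mutual information and the admissibility of the time-averaged input law. Jensen's inequality $\E\ln F_{k,0}\le\ln\E F_{k,0}$ completes the proof.
\end{proof}

Let $\mc N_n(\varepsilon)$ be the least number of total variation balls of radius $\varepsilon$ which cover all mixtures of the laws $W^n(\cdot|x^n)$ with $x^n$ admissible. If $P$ has a density, this number is finite. Indeed, translation is continuous in $L^1$ and the admissible words form a compact set. So the laws $W^n(\cdot|x^n)$ form a compact subset of $L^1(\R^n)$, and its closed convex hull is compact too.

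\begin{lemma}\label{lem:count}
Assume $C<\infty$, and let $(V,T)$ be a $(p,\rho^2)$-proxy. If $\eta>0$ and $K(d-\eta)>nC(V)/p$, then
\begin{equation}\label{eq:count}
 N^*(n,K,\lambda_1,\lambda_2)\le\Bigl\lceil\frac{2\rho}\eta\Bigr\rceil\,\mc N_n\Bigl(\frac\eta{2\rho}\Bigr).
\end{equation}
In particular, $K^*(n,\lambda_1,\lambda_2)\le nC(V)/(pd)$.
\end{lemma}

\begin{proof}
Put $J=\lceil2\rho/\eta\rceil$ and suppose that some code is larger than \eqref{eq:count} allows. Then there are a probability measure $Q$ and $J$ identities, say $1,\ldots,J$, with $\|Q_{f_i}-Q\|\le\eta/(2\rho)$ for $i\le J$. Define
\[
 \beta_{k,i}(y)=\begin{cases}(1-\lambda_1)/\lambda_2,&y\in\mc D_{k,i},\\ \lambda_1/(1-\lambda_2),&y\notin\mc D_{k,i},\end{cases}
 \qquad\bar\beta_k=\frac1J\sum_{j=1}^J\beta_{k,j},\qquad
 \psi_{k,i}=\frac{\beta_{k,i}}{\bar\beta_k}.
\]
We have $\beta_{k,i}\le\rho$ and $1/\rho\le\psi_{k,i}\le\rho$. Write $\E_i$ for expectation under $f_i$. The two error bounds give
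\[
 \E_i\ln\beta_{k,i}(Y_k^n)\ge d,\qquad\E_i\beta_{k,j}(Y_k^n)\le1\quad(j\ne i).
\]
By Jensen's inequality,
\begin{equation}\label{eq:real}
 \E_i\ln\psi_{k,i}(Y_k^n)\ge d-\ln\E_i\bar\beta_k(Y_k^n)\ge d-\ln(1+\rho/J)\ge d-\eta/2.
\end{equation}
On the other hand $\frac1J\sum_i\psi_{k,i}=1$, and replacing $Q_{f_i}$ by $Q$ changes the integral of $\psi_{k,i}$ by at most $\eta/2$. Hence
\begin{equation}\label{eq:fresh}
 \frac1J\sum_{i=1}^J\ln\int\psi_{k,i}\,dQ_{f_i}\le\ln(1+\eta/2)\le\eta/2.
\end{equation}
Apply Lemma~\ref{lem:silent} to $f_i$ and $\psi_{1,i},\ldots,\psi_{K,i}$, and average over $i\le J$. With \eqref{eq:real} and \eqref{eq:fresh} we obtain $K(d-\eta)\le nC(V)/p$, a contradiction. The last claim follows because every $K>nC(V)/(pd)$ satisfies the hypothesis for some $\eta>0$.
\end{proof}

\begin{remark}
Both lemmas hold for randomized encoders as well. One includes the sender's private randomness $\bZ_0$ in every $\bZ^{t-1}$ and uses $I(\bZ_1,\ldots,\bZ_n;S^n|\bZ_0)\le I(X^n;S^n)$. So all our upper bounds remain true with randomized encoding.
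\end{remark}

\subsection{Proof of the Upper Bounds in Theorem~\ref{thm:linear}}

Our first proxy takes $m$ independent outputs and forwards one of them at random. It works because averaging reduces the variance.

\begin{lemma}\label{lem:avg}
Let $\xi,\xi_1,\ldots,\xi_m$ be i.i.d.\ with values in $[a,b]$, where $a>0$. If $0<p<1$ and $(1-p)m\ge(b/a)^2$, then
\[
 \ln\E\xi^p\le p\,\E\ln\frac{\xi_1+\cdots+\xi_m}m.
\]
\end{lemma}

\begin{proof}
By scaling, assume $\E\xi=1$, so that $a\le1\le b$. Let $v$ be the variance of $\xi$. For $u\in[a,b]$, Taylor's theorem gives
\[
 u^p\le1+p(u-1)-\frac{p(1-p)}{2b^2}(u-1)^2,\qquad
 \ln u\ge(u-1)-\frac{(u-1)^2}{2a^2}.
\]
Therefore
\[
 \ln\E\xi^p\le-\frac{p(1-p)v}{2b^2}\le-\frac{pv}{2ma^2}\le p\,\E\ln\frac{\xi_1+\cdots+\xi_m}m.\qedhere
\]
\end{proof}

Take $V=W_m$ and let $T$ select one of the $m$ outputs uniformly. By Lemma~\ref{lem:avg}, this is a $(p,\rho^2)$-proxy whenever $(1-p)m\ge\rho^4$. Lemma~\ref{lem:count} then gives
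\[
 K^*(n,\lambda_1,\lambda_2)\le\frac{C(W_m)}{pd}\,n.
\]

For part 2, choose $p=\frac12$ and $m=\lceil2\rho^4\rceil$, and use $C(W_m)\le mC$. If $\lambda_1=\lambda_2=0.45$, then $\rho^4=(11/9)^8<5$ and $d=0.1\ln(11/9)>0.02$, so $K^*\le1000\,Cn$. Smaller error bounds can only decrease $K^*$.

For part 3, choose $p=(1+\delta)^{-1/2}$ and $m=\lceil\rho^4/(1-p)\rceil$. These numbers do not depend on $\Gamma$. By Lemma~\ref{lem:noise}, $C(W_m)\le(1+\delta)^{1/2}C$ for all sufficiently large $\Gamma$. This proves \eqref{eq:ub2} and completes the proof of Theorem~\ref{thm:linear}.

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

As $\lambda\to0$, both $d$ and $\ln\rho$ are of order $\ln(1/\lambda)$. To make the slope $C(V)/(pd)$ small, we therefore need proxies for which $p\ln\Lambda$ is large while $C(V)$ stays bounded. Independent copies alone do not suffice, since $C(W_m)$ grows with $m$. We will take many copies only of a rare part of the output. The main part is handled by the following inequality, which is of the same type as those for simple semigroups in \cite{MOS}.

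\begin{lemma}\label{lem:mix}
Let $0<p\le\theta<1$, and let $\nu$ and $r$ be probability densities. Put $b=\theta\nu+(1-\theta)r$ and assume $pb\le\theta\nu$. If $S$ has density $r$ and $h$ is positive with finite dynamic range, then
\[
 \ln\int h^pb\le p\,\E\ln\Bigl(\theta\int h\nu+(1-\theta)h(S)\Bigr).
\]
\end{lemma}

\begin{proof}
Let $e_0(u)=u-1-\ln u$ and $e_p(u)=u-1-(u^p-1)/p$. Both functions vanish at $u=1$ together with their first derivatives, and $e_0''(u)=u^{-2}$, $e_p''(u)=(1-p)u^{p-2}$. In particular they are nonnegative. We claim that
\begin{equation}\label{eq:pointwise}
 (1-p)\,e_0\bigl(\theta+(1-\theta)u\bigr)\le(1-\theta)\,e_p(u)\qquad(u>0).
\end{equation}
For $u\ge1$, convexity gives $e_0(\theta+(1-\theta)u)\le(1-\theta)e_0(u)$, and comparing second derivatives gives $(1-p)e_0(u)\le e_p(u)$. For $u\le1$, we have $\theta+(1-\theta)u\ge u^{1-\theta}$. So the second derivative of the left-hand side of \eqref{eq:pointwise} is at most $(1-p)(1-\theta)u^{2\theta-2}\le(1-\theta)e_p''(u)$, and the claim follows.

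By scaling, assume $\int h\nu=1$, and put $\zeta=\theta+(1-\theta)h(S)$. Then $\E(\zeta-1)=\int(h-1)b$. By assumption $(1-\theta)r=b-\theta\nu\le(1-p)b$, so \eqref{eq:pointwise} gives $\E e_0(\zeta)\le\int e_p(h)\,b$. Hence
\[
 \E\ln\zeta=\E(\zeta-1)-\E e_0(\zeta)\ge\frac1p\Bigl(\int h^pb-1\Bigr)\ge\frac1p\ln\int h^pb.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:goodproxy}
Assume $C<\infty$ and positivity, and put $c=\bar H(\Gamma)+4G+3$. For every $B>0$ there are a $p_0>0$ and a pair $(V,T)$ with $C(V)\le c$ which is a $(p,e^{B/p})$-proxy for all $0<p\le p_0$.
\end{lemma}

\begin{proof}
The channel $V$ will output $\lfloor x\rfloor$ and otherwise depend only on $x-\lfloor x\rfloor$, and $T$ will add $\lfloor x\rfloor$ to its result. So it suffices to describe both for $x\in[0,1)$. Write $w_x(y)=w(y-x)$.

\emph{Splitting the output density.} The function $u(y)=\inf_{|z|\le|y|+1}w(z)$ is positive, even and nonincreasing in $|y|$, and $u\le w_x$. Put $\nu=u/\int u$ and $\theta=\frac12\int u\le\frac12$. Then $\theta\nu\le w_x$. For a number $A\ge1$ define
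\[
 \sigma_x=(w_x-A\nu)^+,\qquad s_x=\int\sigma_x,\qquad
 \mc E=\{z:w(z)>A\nu(|z|+1)\},\qquad s=P(\mc E).
\]
If $\sigma_x(x+z)>0$, then $z\in\mc E$. Hence $s_x\le s$. As $A\to\infty$, the set $\mc E$ decreases to the empty set. So $s\to0$, and since $G<\infty$, also
\[
 \Delta:=-\ln(1-s)-s\ln s+\E\bigl[g(Z)1_{\mc E}(Z)\bigr]\longrightarrow0.
\]
Put $m=\lceil2e^{4B}\rceil$ and fix $A$ so large that $s\le\frac12$ and $m\Delta\le1$. Let $p_0=\theta/(2A)$ and
\[
 b_x=\frac{\min\{w_x,A\nu\}}{1-s_x},\qquad r_x=\frac{b_x-\theta\nu}{1-\theta}.
\]
These are probability densities with $\theta\nu\le b_x\le2A\nu$ and $r_x\le4w_x$.

\emph{The channels.} The channel $V$ outputs independent variables $S_0,S_1,\ldots,S_m$. Here $S_0$ has density $r_x$. For $j\ge1$, the variable $S_j$ is an erasure symbol with probability $1-s_x$ and otherwise is real, with subprobability density $\sigma_x$.

The channel $T$ picks $j\in\{1,\ldots,m\}$ uniformly and returns $S_j$ unless it is erased. In case of an erasure, it returns a fresh sample from $\nu$ with probability $\theta$ and returns $S_0$ otherwise. The resulting output density is $\sigma_x+(1-s_x)b_x=w_x$, as required.

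\emph{The capacity of $V$.} By \eqref{eq:g} and $r_x\le4w_x$, we have $D(r_x\|q)\le\ln4+4G$. Compare the law of $S_j$, $j\ge1$, with the law which has erasure probability $1-s$ and density $sq$ on $\R$. If $s=0$, the divergence is zero. Otherwise it equals
\[
 (1-s_x)\ln\frac{1-s_x}{1-s}+s_x\ln\frac1s+\int\sigma_x\ln\frac{\sigma_x}q\le\Delta,
\]
where we used $\sigma_x(x+z)\le w(z)1_{\mc E}(z)$ and \eqref{eq:g}. The comparison laws do not depend on $x\in[0,1)$. Conditioning on $\lfloor X\rfloor$ therefore gives $C(V)\le\bar H(\Gamma)+\ln4+4G+m\Delta\le c$.

\emph{The proxy inequality.} Let $p\le p_0$ and let $h$ have dynamic range at most $e^{B/p}$. Put $\zeta=\theta\int h\nu+(1-\theta)h(S_0)$. Then $Th=\frac1m\sum_j\xi_j$, where $\xi_j=\zeta$ if $S_j$ is erased and $\xi_j=h(S_j)$ otherwise. Given $S_0$, the $\xi_j$ are i.i.d., and the $\xi_j^{2p}$ lie in an interval whose endpoints have ratio at most $e^{2B}$. Since $2p\le1$, the power mean inequality and Lemma~\ref{lem:avg} with exponent $\frac12$ give
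\[
 p\,\E[\ln Th\mid S_0]\ge\frac12\E\Bigl[\ln\frac1m\sum_j\xi_j^{2p}\Bigm|S_0\Bigr]
 \ge\ln\E[\xi_1^p\mid S_0]=\ln\Bigl((1-s_x)\zeta^p+\int h^p\sigma_x\Bigr).
\]
The right-hand side is a convex increasing function of $p\ln\zeta$. As $pb_x\le\theta\nu$, Lemma~\ref{lem:mix} gives $p\,\E\ln\zeta\ge\ln\int h^pb_x$. By Jensen's inequality,
\[
 p\,\E\ln Th\ge\ln\Bigl((1-s_x)\int h^pb_x+\int h^p\sigma_x\Bigr)=\ln\int h^pw_x.\qedhere
\]
\end{proof}

We now prove Theorem~\ref{thm:dichotomy}. Given $\kappa>0$, apply Lemma~\ref{lem:goodproxy} with $B=8c/\kappa$. Let $\lambda_1=\lambda_2=\lambda$ and $\ell=\ln((1-\lambda)/\lambda)$. Then $\rho^2=e^{4\ell}$ and $d=(1-2\lambda)\ell$. Choose $\lambda\le\frac14$ so small that $p=B/(4\ell)$ is at most $p_0$. Then $(V,T)$ is a $(p,\rho^2)$-proxy and
\[
 \frac{C(V)}{pd}\le\frac{4c}{B(1-2\lambda)}\le\kappa.
\]
Lemma~\ref{lem:count} proves \eqref{eq:ub3}.

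If $K_n/n\to0$, then part 1 of Theorem~\ref{thm:linear} gives $N^*(n,K_n,\lambda,\lambda)=\infty$ for every $\lambda$ and all large $n$. So the capacity is infinite on every scale.

Otherwise there is a $\kappa>0$ with $K_n>\kappa n$ for infinitely many $n$. With $\lambda$ from \eqref{eq:ub3}, the number $N^*(n,K_n,\lambda,\lambda)$ is finite for these $n$. Choose a rate function with $\varphi(\sqrt n)>N^*(n,K_n,\lambda,\lambda)$ for all of them. No positive rate is achievable with respect to $\varphi$. This completes the proof.

\subsection{Proof of Theorem~\ref{thm:collapse} and Corollary~\ref{cor}}

It remains to estimate the covering number in \eqref{eq:count}. We use the resolvability argument of \cite{HV,Hay}, and give the details because the noise is general.

\begin{lemma}\label{lem:cover}
Assume $C<\infty$ and the H\"older condition. For all $\varepsilon>0$ and $R>C$, we have $\mc N_n(\varepsilon)\le\exp(e^{nR})$ for all sufficiently large $n$.
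\end{lemma}

\begin{proof}
Kemperman's theorem \cite{Kem}, \cite[Ch.~5]{PW} states that if the supremum $C$ of the mutual information over a convex set of input laws is finite, then there is a $Q^*$ with $\int D(W(\cdot|x)\|Q^*)\,\mu(dx)\le C$ for every $\mu$ in that set. Applied to empirical distributions, it gives $\sum_tD(W(\cdot|x_t)\|Q^*)\le nC$ for every admissible word.

Let $0<\gamma<1$, let $Q'$ have density $\frac13\sum_{j\in\mathbb Z}2^{-|j|}q(\cdot-j)$, and put $Q=(1-\gamma)Q^*+\gamma Q'$. For an admissible word $x^n$ and i.i.d.\ $Z_t\sim P$, let
\[
 \imath_t=\ln\frac{dW(\cdot|x_t)}{dQ}(x_t+Z_t).
\]
Then $\sum_t\E\imath_t\le nC-n\ln(1-\gamma)$, and $\Pr[\imath_t<-u]\le e^{-u}$ for $u>0$. By \eqref{eq:g}, also $\imath_t\le g(Z_t)+|x_t|+2-\ln\gamma$.

Choose $L>0$ with $\E(g(Z)-L)^+<\gamma$, and put $\imath_t'=\min\{\imath_t,L+|x_t|+2-\ln\gamma\}$. Then $\imath_t\le\imath_t'+(g(Z_t)-L)^+$, and $\sum_t\E(\imath_t')^2=O(n)$ uniformly over admissible words. Chebyshev's inequality and the weak law of large numbers show that, with $\tau=n(C-\ln(1-\gamma)+2\gamma)$,
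\[
 \delta_n:=\sup_{x^n}\Pr\Bigl[\sum_t\imath_t>\tau\Bigr]\longrightarrow0.
\]

Now let $\mu$ be a distribution on admissible words, and draw $M=\lceil e^{\tau+n\gamma}\rceil$ words independently from $\mu$. We compare the average of their output laws with $\mu W^n$. Split the density of $W^n(\cdot|x^n)$ with respect to $Q^{\otimes n}$ according to whether it exceeds $e^\tau$. The part above $e^\tau$ contributes at most $2\delta_n$ to the expected $L^1$ distance. The other part has squared $L^2(Q^{\otimes n})$ norm at most $e^\tau$, so by the Cauchy--Schwarz inequality it contributes at most $(e^\tau/M)^{1/2}$. Thus some $M$ admissible words approximate $\mu W^n$ up to $o(1)$, uniformly in $\mu$.

Round all their coordinates to multiples of $n^{-2/\alpha}$. By the H\"older condition, this changes each output law by $O(1/n)$. There are $e^{O(n\ln n)}$ rounded admissible words. Hence $\ln\mc N_n(\varepsilon)=O(Mn\ln n)$, and the lemma follows by taking $\gamma$ small.
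\end{proof}

Each of the bounds \eqref{eq:ub1}, \eqref{eq:ub2}, \eqref{eq:ub3} was obtained from a $(p,\rho^2)$-proxy with $C(V)/(pd)\le\kappa_0$. Choose $\eta>0$ with $\kappa_1(d-\eta)>\kappa_0d$. Then \eqref{eq:count} holds with this $\eta$ for all $n$ and all $K\ge\kappa_1n$. Lemma~\ref{lem:cover} gives the upper bound in Theorem~\ref{thm:collapse}.

The lower bound holds for every $K$ and follows the coloring construction of \cite{AD2}. Let $0<R<C$ and $\lambda=\min\{\lambda_1,\lambda_2\}$, and put $L=\lceil e^{nR}\rceil$ and $M=\lceil4/\lambda\rceil$. By Hoeffding's inequality, two independent uniformly random maps from $\{1,\ldots,L\}$ to $\{1,\ldots,M\}$ agree in more than $\lambda L/2$ places with probability at most $e^{-\lambda^2L/8}$. By the union bound, there are $N=\lfloor e^{\lambda^2L/16}\rfloor$ maps $\chi_1,\ldots,\chi_N$ any two of which agree in at most $\lambda L/2$ places.

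The sender transmits $0$ and turns $Y_{1,1}$ into a uniform $l\in\{1,\ldots,L\}$. It then sends the pair $(l,\chi_i(l))$ with a transmission code of length $n-1$ and maximal error probability at most $\lambda/2$, which exists for large $n$. A receiver accepts $j$ if it decodes a pair of the form $(l',\chi_j(l'))$. Both error probabilities are at most $\lambda$ at every receiver, and $\frac1n\ln\ln N\to R$. This proves Theorem~\ref{thm:collapse}.

For Corollary~\ref{cor}, the case $K_n/n\to0$ is contained in Theorem~\ref{thm:dichotomy}. Otherwise, $K_n\ge2\kappa n$ for some $\kappa>0$ and infinitely many $n$. Theorem~\ref{thm:collapse}, applied to \eqref{eq:ub3} along these $n$, shows that no rate above $C$ is achievable with respect to $\exp(e^x)$. The code just described achieves every rate below $C$.

\section{Conclusions}\label{sec:concl}

We have studied identification with noiseless feedback from many receivers whose additive noises are independent and identically distributed. For every noise of finite capacity and fixed error bounds, the number of receivers for which arbitrarily large codes exist is of the order of the blocklength. At high power each receiver costs $d(1-\lambda_1\|\lambda_2)$ nats. For densities satisfying positivity and the H\"older condition, Gaussian noise among them, the capacity is known for every sequence $K_n$. It is infinite on every scale if $K_n=o(n)$, and otherwise it equals the Shannon capacity on the doubly exponential scale.

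Two questions are left open. The first is the exact slope of $K^*$ at a fixed finite power. Since feedback enlarges the capacity region of the Gaussian broadcast channel, we do not expect it to equal $C/d$ in general. The second is whether Theorem~\ref{thm:dichotomy} holds without positivity. For uniform noise, for instance, we have proved the linear law at all fixed error bounds, but not that the slope vanishes as the error bounds tend to zero.

\end{document}
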